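# Lagrange Multipliers in Critical Point Theory for Vector Valued Functions

Claude

*Autonomous unpublished manuscript*

Let $f$ be a continuous map from a complete metric space into a Banach space ordered by a closed convex cone, whose interior may be empty. We extend the Mountain pass theorem of Degiovanni, Lucchetti and Ribarska. If the mountain has positive height and a Palais-Smale condition holds on a correspondingly enlarged set, the critical point can be chosen with a nonzero Lagrange multiplier satisfying a sharp a priori bound. Compactness is needed only along sequences with approximate multipliers obeying the same bound. Multipliers are defined by localizing the weak slope. They have the usual meaning for $C^1$ maps and for locally Lipschitz maps into finite dimensional spaces. We also prove a Ljusternik-Schnirelman inequality in which the length of chains of critical values replaces a regularity condition on the levels.

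*Keywords:* Vector optimization, weak slope, Lagrange multipliers, min-max methods

*2020 Mathematics Subject Classification:* 58E05, 49J52, 90C29

## 1. Introduction

In Smale's theory [15], a critical point of a smooth map $f$ into $\mathbb R^n$ solves an equation $\lambda\circ f'(x)=0$, where $\lambda\ne0$ has nonnegative components. In Economics these components are the weights of the agents. Malivert [12] extended Ljusternik-Schnirelman theory to vector valued maps, for order cones with nonempty interior.

Degiovanni, Lucchetti and Ribarska [5] removed this restriction on the cone. Using a vector form of the weak slope of [4, 6], they proved a version of the Mountain pass theorem [1] and a category result for continuous maps on complete metric spaces. Later, Lucchetti, Revalski and Théra [11] localized the critical point and the critical value. For $C^1$ maps between Euclidean spaces, Bednarczuk, Miglierina and Molho [2] related the critical point to a set valued min-max problem.

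In the generality of [5], however, the multiplier is lost. For a smooth map into $L^2$, every point may be critical (Example 2.4). It may also happen that all the assumptions of [5, Theorem 4.2] hold and that no point of the region it provides has a multiplier (Example 5.5). Multiplier rules for cones with empty interior are known for Pareto minima and approximate minima [7, 8, 17]. They rely on minimality and do not apply to saddle points.

Our aim is to obtain min-max critical points *with multipliers*. The main result, Theorem 5.2, depends on a number $r\ge0$, the height of the mountain, and reduces to [5, Theorem 4.2] for $r=0$. For $r>0$ and $f$ of class $C^1$, it gives, under a Palais-Smale condition, a solution of
$$\mu\circ f'(x)=0,\qquad \mu\ge0,\qquad \inf_{P_0}\mu=1,\qquad \|\mu\|\le T/r .$$
Here $P_0$ is the set of descent directions and $T$ the reachability time of [5]. The bound is sharp. The region where $x$ is located, and where compactness is assumed, is enlarged by $r$, and some enlargement is unavoidable. On the other hand, compactness is required only for sequences with bounded approximate multipliers. If $P_0$ is a translate of the cone, as in the standard examples, the geometric assumptions of [5] already allow every small $r>0$ (Corollary 5.3).

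The theorem holds for continuous $f$, with multipliers in the sense of Definition 2.2. Since the domain has no linear structure, one cannot separate the range of a derivative from the cone. The substitute is Theorem 4.1, which merges deformations that decrease different scalarizations into a single deformation. For locally Lipschitz $f:X\to\mathbb R^n$, with $X$ complete and $P_0=(1,\dots,1)+\mathbb R^n_+$, it yields
$$|d_{P_0}f|(x)=\min\Big\{\big|d\big(\textstyle\sum\lambda_if_i\big)\big|(x):\ \lambda_i\ge0,\ \sum\lambda_i=1\Big\}.$$
This formula is classical for smooth maps and appears to be new in metric spaces.

Section 2 contains the definitions and Section 3 the deformation results. The multiplier rule is proved in Section 4 and the Mountain pass theorem in Section 5. Section 6 extends the category theorem of [5] to situations where its condition $(*)$ fails.

## 2. Preliminaries

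Throughout, $(X,d)$ is a complete metric space with open balls $\mathrm B_\rho(x)$, $Y$ is a real Banach space with closed unit ball $B$, and $f:X\to Y$ is continuous. We fix a closed convex cone $P\subset Y$ and a nonempty closed convex set $P_0\subset P\setminus\{0\}$. A set $F\subset Y$ is *invariant* if $F-P=F$.

Let $P^*=\{\lambda\in Y^*:\lambda\ge0\text{ on }P\}$ and
$$\Lambda=\{\lambda\in P^*:\|\lambda\|\le1\},\qquad m(\lambda)=\inf_{y\in P_0}\langle\lambda,y\rangle,\qquad \Lambda_\delta=\{\lambda\in\Lambda:m(\lambda)\ge\delta\}.$$
Unless otherwise stated, $\Lambda$ carries the weak$^*$ topology. On $\Lambda$, the function $m$ is nonnegative, bounded, concave and upper semicontinuous. The sets $\Lambda$ and $\Lambda_\delta$ are compact. The duality formula for the distance to a convex set gives
$$\operatorname{dist}(y,-\theta P_0-P)=\max_{\lambda\in\Lambda}\big(\langle\lambda,y\rangle+\theta m(\lambda)\big),\qquad\theta\ge0.\tag{1}$$

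A *local deformation* at $x$ is a continuous map $H:\mathrm B_\rho(x)\times[0,\rho]\to X$, with $\rho>0$, such that $d(H(\xi,t),\xi)\le t$. We write
$$\Delta_H(\xi,t)=f(H(\xi,t))-f(\xi).$$
Conditions on $H$ are understood to hold on its whole domain.

**Definition 2.1.** Let $\delta\ge0$ and $D_\delta=P_0+\delta B$. We denote by $|d^\delta f|(x)$ the supremum of the $\sigma\ge0$ for which some local deformation at $x$ satisfies
$$\Delta_H(\xi,t)\in-\sigma tD_\delta-P .$$
The point $x$ is *$\delta$-critical* if $|d^\delta f|(x)=0$.

By rescaling time, every $\sigma\in[0,|d^\delta f|(x)[$ is admissible. The function $|d^\delta f|$ is lower semicontinuous in $x$ and nondecreasing in $\delta$. For $\delta=0$ it is the weak slope $|d_{P_0}f|$ of [5]. Hence every $\delta$-critical point is *critical* in the sense of [5]. The enlargement of $P_0$ is in the spirit of the dilating cones of [10, 7].

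For a real function $g$, we denote by $|dg|$ the usual weak slope, which corresponds to $P=[0,+\infty[$, $P_0=[1,+\infty[$ and $\delta=0$.

**Definition 2.2.** For $\lambda\in\Lambda$, we denote by $|df|(x;\lambda)$ the supremum of the $\sigma\ge0$ for which there are a local deformation $H$ at $x$ and a neighborhood $W$ of $\lambda$ in $\Lambda$ with
$$\langle\nu,\Delta_H(\xi,t)\rangle\le-\sigma t\,m(\nu)\qquad\text{for all }\nu\in W.\tag{2}$$
We call $\lambda$ a *multiplier* at $x$ if $m(\lambda)>0$ and $|df|(x;\lambda)=0$.

This function is lower semicontinuous on $X\times\Lambda$, and $|df|(x;\lambda)\ge|d_{P_0}f|(x)$. Thus a point with a multiplier is critical. Example 5.7 shows why neighborhoods are used in the definition.

**Proposition 2.3.** *Let $\lambda\in\Lambda$ with $m(\lambda)>0$. Then*
$$m(\lambda)\,|df|(x;\lambda)=|d(\lambda\circ f)|(x)$$
*in each of the following cases:*

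(i) *$Y$ is finite dimensional and $f$ is locally Lipschitz;*

(ii) *$X$ is a Banach space and $f$ is of class $C^1$. In this case both sides equal $\|\lambda\circ f'(x)\|$.*

**Proof.** The inequality $\le$ always holds, by taking $\nu=\lambda$ in (2).

(i) Let $0\le\sigma m(\lambda)<|d(\lambda\circ f)|(x)$. There are $H$ and $\varepsilon,L>0$ with $\langle\lambda,\Delta_H\rangle\le-(\sigma m(\lambda)+\varepsilon)t$ and $\|\Delta_H\|\le Lt$. Then (2) holds with
$$W=\{\nu\in\Lambda:\ \sigma m(\nu)+L\|\nu-\lambda\|<\sigma m(\lambda)+\varepsilon\}.$$
This is a norm neighborhood of $\lambda$, whatever the dimension of $Y$. In finite dimension it is a weak$^*$ neighborhood.

(ii) Differentiability gives $|d(\lambda\circ f)|(x)\le\|\lambda\circ f'(x)\|$. Let $0\le\sigma m(\lambda)<\|\lambda\circ f'(x)\|$. There are a unit vector $v$ and $\varepsilon>0$ such that $\langle\nu,f'(x)v\rangle+\sigma m(\nu)<-\varepsilon$ for $\nu=\lambda$, hence for all $\nu$ in a neighborhood $W$ of $\lambda$. On a small domain, $H(\xi,t)=\xi+tv$ satisfies $\|\Delta_H-tf'(x)v\|\le\varepsilon t$, and (2) follows. □

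**Example 2.4.** Let $X=\ell^2$ and $Y=L^2(0,1)$, with the usual cone $P$ and $P_0=1+P$. Let $g_1,g_2,\dots$ be independent standard Gaussian variables on $(0,1)$, and set
$$f(x)=J(x)+\sum_k2^{-k}x(k)g_k,\qquad J(x)=\tfrac12\|x\|^2-x(1)^2 .$$
If $x'\ne x$, then $f(x')-f(x)$ is a nondegenerate Gaussian variable, so it is not in $-P$. Therefore *every* point is critical, and this remains true for any other choice of $P_0$.

On the other hand, for $\delta>0$ and $\lambda\in\Lambda_\delta$, Proposition 2.3 gives
$$|df|(x;\lambda)\ge\operatorname{dist}(\nabla J(x),Q_\delta)=\operatorname{dist}(x,Q_\delta),$$
where $Q_\delta=\{v:|v(k)|\le2^{-k}/\delta\text{ for all }k\}$ is compact.

## 3. Quantitative Deformation Lemma

We shall need deformations both in $X$ and in an auxiliary space, so we begin with an abstract statement. The gluing and the iteration in its proof follow [4, Theorem 2.8] and [5, Theorem 3.1].

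**Lemma 3.1.** *Let $(Z,d)$ be a complete metric space with binary relations $\to_t$, $t\ge0$, such that*
$$z\to_0z,\qquad z\to_tz'\to_uz''\ \Rightarrow\ z\to_{t+u}z'',\qquad z\to_tz'\ \Rightarrow\ d(z,z')\le t .$$
*Let $S\subset U\subset Z$, with $S$ closed and $U$ open. Assume that at each point of $U$ there is a local deformation $H$ with $\zeta\to_tH(\zeta,t)$.*

*Then there are continuous maps $\eta:Z\times[0,+\infty[\,\to Z$ and $s:Z\times[0,+\infty[\,\to[0,+\infty[$ such that:*

(i) *$s(z,t)\le t$ and $z\to_{s(z,t)}\eta(z,t)$;*

(ii) *$s(z,t)=0$ if $z\notin U$;*

(iii) *if $s(z,t)<t$, then $z\to_uw\to_v\eta(z,t)$ for some $w\notin S$ and $u,v\ge0$ with $u+v=s(z,t)$.*

**Proof.** Choose deformations $H_i:\mathrm B_{\rho_i}(a_i)\times[0,\rho_i]\to Z$ as in the assumption and a locally finite partition of unity $(\psi_i)$ on $U$ with $\operatorname{supp}\psi_i\subset\mathrm B_{\rho_i/2}(a_i)$. Order the indices linearly. For $z\in U$ put $I(z)=\{i:z\in\operatorname{supp}\psi_i\}$ and $b(z)=\min_{i\in I(z)}\rho_i/2$. Put $b=0$ outside $U$. The function
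$$\tau(z)=\inf_{w\in Z}\big(b(w)+d(z,w)\big)$$
is continuous, is at most $b$, and is positive exactly on $U$.

For $z\in U$ and $0\le u\le\tau(z)$, let $\eta_1(z,u)$ be obtained from $z$ by applying, in increasing order, the maps $H_i(\cdot,\psi_i(z)u)$ with $i\in I(z)$. This is possible because all the intermediate points lie within $u$ of $z$, and $d(z,a_i)+u<\rho_i$. These strict inequalities persist near $(z,u)$. Moreover $I(z')\subset I(z)$ for $z'$ near $z$, and $H_i(\cdot,0)$ is the identity. Hence $\eta_1$ is continuous, and $z\to_u\eta_1(z,u)$. Since $d(z,\eta_1(z,u))\le u$, continuity is preserved when we set $\eta_1(z,0)=z$ for $z\notin U$.

Given $(z,t)$, put $z_0=z$, $t_0=0$ and
$$u_k=\min\{\tau(z_k),t-t_k\},\qquad z_{k+1}=\eta_1(z_k,u_k),\qquad t_{k+1}=t_k+u_k .$$
These quantities depend continuously on $(z,t)$, so the sets
$$O_k=\{(z,t):\ z_k\notin S\ \text{ or }\ t_k+\tau(z_k)>t\}$$
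are open. They cover $Z\times[0,+\infty[$. Otherwise, for some $(z,t)$, all the $z_k$ lie in $S$ and $\sum\tau(z_k)\le t$. Then $(z_k)$ converges to a point of $S$ where $\tau=0$, which is impossible.

Let $(\chi_k)$ be a locally finite partition of unity with $\operatorname{supp}\chi_k\subset O_k$, and let $n=\sum(k+1)\chi_k$. If $n(z,t)=j+a$, with $j$ an integer and $a\in[0,1]$, set
$$\eta(z,t)=\eta_1(z_j,au_j),\qquad s(z,t)=t_j+au_j .$$
The two representations of an integer give the same values, so $\eta$ and $s$ are continuous. They clearly satisfy (i) and (ii).

Finally, $(z,t)\in O_k$ for some $k$ with $k+1\le n(z,t)$. If $t_k+\tau(z_k)>t$, then $t_{k+1}=t$, whence $s(z,t)=t$. Otherwise $w=z_k$ is as required in (iii). □

Fix $\delta\ge0$. For $x,x'\in X$ and $\theta\ge0$, write
$$x\succeq_\theta x'\iff f(x')\in f(x)-\theta D_\delta-P .$$
Since $D_\delta$ is convex, $x\succeq_ux'\succeq_vx''$ implies $x\succeq_{u+v}x''$.

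**Theorem 3.2 (Quantitative deformation lemma).** *Let $S\subset X$ be closed, let $U\supset S$ be open, and assume that $|d^\delta f|>\sigma>0$ on $S$. Then there are continuous maps $\eta:X\times[0,+\infty[\,\to X$ and $s:X\times[0,+\infty[\,\to[0,+\infty[$ such that:*

(i) *$s(x,t)\le t$, $\ x\succeq_{s(x,t)}\eta(x,t)$ and $d(x,\eta(x,t))\le t/\sigma$;*

(ii) *$\eta(x,t)=x$ if $x\notin U$;*

(iii) *if $s(x,t)<t$, then $x\succeq_uw\succeq_v\eta(x,t)$ for some $w\notin S$ with $d(x,w)\le t/\sigma$ and some $u,v\ge0$ with $u+v=s(x,t)$.*

**Proof.** Apply Lemma 3.1 to $X$ with the metric $\sigma d$ and the open set $U\cap\{|d^\delta f|>\sigma\}$. Here $x\to_tx'$ means that $x\succeq_tx'$ and $\sigma d(x,x')\le t$. The required local deformations are the maps $H(\xi,t/\sigma)$, with $H$ as in Definition 2.1. □

If $\delta>0$, the map $\eta$ need not preserve preimages of invariant sets. The next lemma controls the error. We write $F_r=\{y:\operatorname{dist}(y,F)\le r\}$.

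**Lemma 3.3.** *Let $F,A$ be invariant sets with $F-TP_0\subset A$, where $T>0$. Put $r=\delta T$ and $S=f^{-1}(F_r\setminus A)$. Suppose that $f(x)\in F$ and $x\succeq_uw\succeq_vx'$, with $u+v\le T$. If $u+v=T$ or $w\notin S$, then $f(x')\in A+rB$.*

**Proof.** If $u+v=T$, then $f(x')\in F-TP_0-P+rB\subset A+rB$. In any case $f(w)\in F+\delta uB\subset F_r$. So $w\notin S$ implies $f(w)\in A$, and then $f(x')\in A+\delta vB\subset A+rB$. □

## 4. The Multiplier Rule

The idea of the next proof comes from Blackwell's approachability theorem [3]: to approach a convex set, one responds at each moment to the linear constraint that is currently most violated. As in [9], that constraint is selected by a potential. We regularize the potential by a quadratic term in the dual variable, as in [13]. Taking this term of finite rank avoids any assumption on $Y$. Taking it proportional to the final time makes the error linear in time, as the weak slope requires.

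**Theorem 4.1.** *For every $\delta>0$ and $x\in X$,*
$$|d^\delta f|(x)\ge\min_{\lambda\in\Lambda_\delta}|df|(x;\lambda),$$
*where $\min\emptyset=+\infty$. In particular, every $\delta$-critical point has a multiplier in $\Lambda_\delta$.*

**Proof.** If $\Lambda_\delta\neq\emptyset$, the minimum is attained by lower semicontinuity. Let $\sigma>0$ be smaller than the right hand side. We prove that $|d^\delta f|(x)\ge\sigma$.

*Step 1: a finite family of deformations.* Cover $\Lambda_\delta$ by open sets $W_1,\dots,W_n\subset\Lambda$ on which (2) holds for deformations $H_1,\dots,H_n$, with common domain $\mathrm B_\rho(x)\times[0,\rho]$. On the compact set $\Lambda\setminus\bigcup W_i$ we have $m<\delta$. So, for some $\gamma\in\,]0,\delta[$, the open set $W_0=\{m<\gamma\}$ completes the $W_i$ to a cover of $\Lambda$. Put $H_0(\xi,t)=\xi$. Then each pair $(W,H)=(W_i,H_i)$, $0\le i\le n$, satisfies
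$$\langle\nu,\Delta_H(\xi,t)\rangle+\sigma t\,(m(\nu)-\gamma)\le0\qquad\text{for all }\nu\in W.\tag{3}$$

Refine this cover by finitely many basic weak$^*$ open sets. Let $\pi:Y^*\to\mathbb R^N$ be the evaluation at all the vectors of $Y$ that define them. Then each fiber of $\pi|_\Lambda$ lies in a single $W_i$. Put $q(\nu)=c|\pi\nu|^2$, where $|\cdot|$ is the Euclidean norm and $c>0$ is such that $q\le1$ on $\Lambda$.

*Step 2: the potential.* Let $Z=X\times[0,+\infty[\,\times X\times\,]0,+\infty[$. With the distance $|\log(\varepsilon/\varepsilon')|$ on the last factor and the maximum metric on the product, $Z$ is complete. For $z=(\zeta,\theta,\xi,\varepsilon)\in Z$ and $\nu\in\Lambda$, set
$$G(z,\nu)=\langle\nu,f(\zeta)-f(\xi)\rangle+\sigma\theta\,(m(\nu)-\gamma)-\varepsilon q(\nu),\qquad\Psi(z)=\max_{\nu\in\Lambda}G(z,\nu).$$
The maximum exists by upper semicontinuity. The map $z\mapsto G(z,\cdot)$ is continuous for the uniform norm. Define $z\to_tz'$ to mean
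$$z'=(\zeta',\theta+t,\xi,\varepsilon),\qquad d(\zeta,\zeta')\le t,\qquad\Psi(z')\le\Psi(z).$$
These relations have the three properties required in Lemma 3.1. Put
$$U=\{z:d(\zeta,x)<\rho\},\qquad S=\{z:d(\zeta,x)\le2\rho/3\}.$$

*Step 3: choice of the deformation.* We claim that for each $z\in U$ there are a set $W\subset\Lambda$ and a local deformation $H$ at $\zeta$ satisfying (3) and
$$\sup_{\nu\in\Lambda\setminus W}G(z,\nu)<\Psi(z).\tag{4}$$
Two maximizers of $G(z,\cdot)$ have the same image under $\pi$. Otherwise their midpoint would give a larger value, because $m$ is concave and $|\cdot|^2$ is strictly convex. Hence all the maximizers lie in one $W_i$. Since $\Lambda\setminus W_i$ is compact, the claim holds for $W_i$ and a restriction of $H_i$.

*Step 4: conclusion.* Let $z,W,H$ be as in the claim. By (4), for $z''$ in a neighborhood $V$ of $z$, all the maximizers of $G(z'',\cdot)$ lie in $W$. If $z'=(\zeta',\theta',\xi',\varepsilon')$ is close to $z$ and $t$ is small, then
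$$z''=(H(\zeta',t),\theta'+t,\xi',\varepsilon')\in V.$$
For a maximizer $\nu$ of $G(z'',\cdot)$, inequality (3) gives
$$\Psi(z'')=G(z'',\nu)\le G(z',\nu)\le\Psi(z').$$
Thus $z'\to_tz''$, and Lemma 3.1 applies. Let $\eta,s$ be the maps it provides.

Put $\kappa=\sigma(\delta-\gamma)/2$. For $\xi\in\mathrm B_{\rho/3}(x)$ and $0<t\le\rho/3$, consider $z=(\xi,0,\xi,\kappa t)$. Every $w$ with $z\to_uw$ and $u\le t$ lies in $S$. Hence $s(z,t)=t$, and we can write
$$\eta(z,t)=(\hat H(\xi,t),t,\xi,\kappa t).$$
The map $\hat H$ is continuous and $d(\hat H(\xi,t),\xi)\le t$. Setting $\hat H(\xi,0)=\xi$ therefore gives a local deformation at $x$.

Since $\Psi(\eta(z,t))\le\Psi(z)=0$, we have
$$\langle\nu,\Delta_{\hat H}(\xi,t)\rangle+\sigma t\,m(\nu)\le(\sigma\gamma+\kappa)t<\sigma\delta t\qquad\text{for all }\nu\in\Lambda .$$
By (1), $\Delta_{\hat H}(\xi,t)\in-\sigma tD_\delta-P$. Hence $|d^\delta f|(x)\ge\sigma$. □

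For Lipschitz maps into reflexive spaces, such as $L^p$ with $1<p<\infty$, the ordinary slopes of the scalarizations suffice.

**Theorem 4.2.** *Let $Y$ be reflexive and $f$ locally Lipschitz. Let $\sigma>0$ and $0<\gamma<\delta$. Assume that, for some $\rho>0$,*
$$|d(\lambda\circ f)|(\zeta)>\sigma m(\lambda)\qquad\text{for all }\zeta\in\mathrm B_\rho(x),\ \lambda\in\Lambda_\gamma .$$
*Then $|d^\delta f|(x)\ge\sigma$.*

**Proof.** By Troyanski's theorem [16], every reflexive space has an equivalent locally uniformly convex norm. Let $q$ be the square of such a norm on $Y^*$, scaled so that $q\le1$ on $\Lambda$. By reflexivity, $q$ is weak$^*$ lower semicontinuous. Local uniform convexity means that
$$\tfrac12q(\lambda)+\tfrac12q(\nu_k)-q\big(\tfrac12(\lambda+\nu_k)\big)\to0\quad\Longrightarrow\quad\|\nu_k-\lambda\|\to0 .$$
Steps 2 and 4 above apply without change to this $q$, so we only have to prove the claim of Step 3.

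Let $z\in U$ and let $\lambda$ maximize $G(z,\cdot)$. From $G(z,\frac12(\lambda+\nu))\le\Psi(z)$ and the concavity of $m$ we get
$$\varepsilon\Big(\tfrac12q(\lambda)+\tfrac12q(\nu)-q\big(\tfrac12(\lambda+\nu)\big)\Big)\le\tfrac12\big(\Psi(z)-G(z,\nu)\big).$$
So every maximizing sequence converges to $\lambda$ in norm, and (4) holds for every norm neighborhood $W$ of $\lambda$ in $\Lambda$.

If $m(\lambda)<\gamma$, take $W=\{m<\gamma\}$ and $H(\xi,t)=\xi$. If $m(\lambda)\ge\gamma$, the proof of Proposition 2.3(i) gives a norm neighborhood $W$ and a local deformation at $\zeta$ satisfying (2), hence (3). □

**Corollary 4.3.** *Let $P_0=e+P$ with $e\in\operatorname{int}P$. Then a point is critical if and only if it has a multiplier. If moreover $Y$ is finite dimensional and $f$ is locally Lipschitz, then*
$$|d_{P_0}f|(x)=\min\{|d(\lambda\circ f)|(x):\ \lambda\in P^*,\ \langle\lambda,e\rangle=1\}.$$

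**Proof.** Let $e+cB\subset P$ and $0<\delta<c$. Then $D_\delta\subset(1-\delta/c)P_0$, so
$$|d_{P_0}f|(x)\ge(1-\delta/c)\,|d^\delta f|(x).$$
The first assertion now follows from Theorem 4.1. Using also Proposition 2.3 and letting $\delta\to0$, we get the inequality $\ge$ in the formula. The opposite inequality is immediate from the definitions. The minimum exists because $\lambda$ ranges over a compact set and $\lambda\mapsto|d(\lambda\circ f)|(x)$ is Lipschitz. □

## 5. The Mountain Pass Theorem

**Definition 5.1.** We say that $f$ satisfies $(PS)^\delta$ on a closed set $S\subset X$ if every sequence $(\xi_k)$ in $S$ with $|d^\delta f|(\xi_k)\to0$ has a cluster point.

Condition $(PS)_{AF}$ of [5] is $(PS)^0$ on $f^{-1}(F\setminus A)$. On a given set, $(PS)^\delta$ becomes weaker as $\delta$ grows. For $\delta>0$, by Theorem 4.1, it is enough to test the sequences such that $|df|(\xi_k;\lambda_k)\to0$ for some $\lambda_k\in\Lambda_\delta$.

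Fix $x_0,x_1\in X$, and let $\Gamma$ be the set of continuous paths $p:[0,1]\to X$ from $x_0$ to $x_1$.

**Theorem 5.2.** *Let $X$ be complete and $f:X\to Y$ continuous. Let $F\subset Y$ be closed and invariant, and let $A\subset Y$ be open and invariant. Let $T>0$ and $r\ge0$, and put*
$$\delta=r/T,\qquad S=f^{-1}(F_r\setminus A).$$
*Suppose that:*

(a) *$F-TP_0\subset A$;*

(b) *$f(x_0),f(x_1)\in A$;*

(c) *$f(p([0,1]))\subset F$ for some $p\in\Gamma$;*

(d) *$f(p([0,1]))\subset A+rB$ for no $p\in\Gamma$.*

*Then the following assertions hold.*

(i) *There are $\xi_k\in S$ with $|d^\delta f|(\xi_k)\to0$. If $r>0$, there are also $\lambda_k\in\Lambda_\delta$ with $|df|(\xi_k;\lambda_k)\to0$.*

(ii) *If $f$ satisfies $(PS)^\delta$ on $S$, then $S$ contains a $\delta$-critical point. If $r>0$, this point has a multiplier $\lambda$ with*
$$\|\lambda\|\le1,\qquad\inf_{P_0}\lambda\ge r/T .$$

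(iii) *If $r>0$, $Y$ is reflexive and $f$ is locally Lipschitz, there are $\zeta_k\in X$ and $\nu_k\in\Lambda$ with*
$$\operatorname{dist}(\zeta_k,S)\to0,\qquad\liminf_km(\nu_k)\ge r/T,\qquad|d(\nu_k\circ f)|(\zeta_k)\to0 .$$

**Proof.** Suppose that $|d^\delta f|>\sigma>0$ on $S$. By (b), we may apply Theorem 3.2 with $U=X\setminus\{x_0,x_1\}$. Let $f(x)\in F$. Either $s(x,T)=T$, or Theorem 3.2(iii) gives an intermediate point outside $S$. In both cases Lemma 3.3 shows that $f(\eta(x,T))\in A+rB$. If $p$ is as in (c), the path $\eta(p(\cdot),T)$ belongs to $\Gamma$ and contradicts (d).

Hence the sequence $(\xi_k)$ exists, and Theorem 4.1 supplies the $\lambda_k$. This proves (i). A cluster point of $(\xi_k)$ lies in $S$ and is $\delta$-critical, so (ii) also follows from Theorem 4.1.

For (iii), apply the contrapositive of Theorem 4.2 at $\xi_k$, with $\sigma=|d^\delta f|(\xi_k)+1/k$, $\rho=1/k$ and $\gamma=\delta k/(k+1)$, and recall that $m$ is bounded. □

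For $r=0$, assertion (ii) is [5, Theorem 4.2]. If $P_0=e+P$ with $e\in\operatorname{int}P$, Corollary 4.3 provides a multiplier in this case too. For $r>0$ and $f$ of class $C^1$, the functional $\mu=\lambda/m(\lambda)$ has the properties stated in the Introduction.

When $P_0$ is a translate of $P$, a positive height need not be assumed.

**Corollary 5.3.** *Let $P_0=e+P$, where $P$ may have empty interior, and assume (a)–(d) with $r=0$. Then, for every sufficiently small $r>0$, assertions (i)–(iii) hold with $\delta=r/T$ and with $S$ replaced by*
$$\{x\in X:\ \operatorname{dist}(f(x),F)\le r,\ \operatorname{dist}(f(x),Y\setminus A)\le r\}.$$

**Proof.** Let $p$ be as in (c) and $C=f(p([0,1]))$. The compact set $\{f(x_0),f(x_1)\}\cup(C-Te)$ lies in $A$. For small $r>0$ it therefore lies in the open invariant set
$$A'=\{y:\operatorname{dist}(y,Y\setminus A)>r\}.$$
The set $F'=C-P\subset F$ is closed and invariant. We have $F'-TP_0\subset A'$ and $A'+rB\subset A$. Now apply Theorem 5.2 to $F'$ and $A'$. □

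The first example below shows the gain in the compactness assumption. The others show the limits of what can be proved.

**Example 5.4.** In Example 2.4, take $F=\{y:\int y\le0\}$, $A=\{y:\int y<-1\}$, $T=2$, $r=1$, and the endpoints $(\pm2,0,0,\dots)$. We have $\int f(x)=J(x)$, and $J\ge0$ where $x(1)=0$. So (a)–(d) hold. Condition $(PS)_{AF}$ fails, because every point of the unbounded set $\{-1\le J\le0\}$ is critical. However, $|d^\delta f|\ge\operatorname{dist}(\cdot,Q_\delta)$ by Theorem 4.1, so $(PS)^\delta$ holds on all of $X$.

**Example 5.5.** In Theorem 5.2(ii), $F_r$ cannot be replaced by $F$. Let $X=\mathbb R^2$, let $Y,P,P_0$ be as in Example 2.4, and set
$$f(a,u)(\omega)=-a^2+u^2+u\omega,\qquad\omega\in(0,1).$$
Take $F=-P$, $A=\{y:\int y<-\frac12\}$, $T=1$ and the endpoints $(\pm1,0)$. Since $\int f(0,u)\ge-\frac1{16}$, assumptions (a)–(d) hold for $0\le r\le\frac7{16}$.

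The set $S$ is compact. Indeed, on $S$ we have $f(a,u)(\omega)\ge-\frac12+u(\omega-\frac12)$, while the positive part of $f(a,u)$ has norm at most $r$. This bounds $u$, and then $\int f\ge-\frac12$ bounds $a$. In particular, all the assumptions of [5, Theorem 4.2] hold.

A multiplier $\lambda$ at $(a,u)$ forces $a=0$ and $2u\int\lambda=-\int\omega\lambda(\omega)\,d\omega<0$. Then $f(a,u)>0$ near $\omega=0$. So no point of $f^{-1}(F)$ has a multiplier.

**Example 5.6.** The constant $r/T$ is sharp. Let $X=Y=\mathbb R^2$ be Euclidean, $P=\mathbb R^2_+$ and $P_0=(1,0)+P$. Let $n=(n_1,n_2)$ be a unit vector with positive entries, and set $f(a,u)=-a^2n+un^\perp$. Take $F=-P$, $A=\{y:n\cdot y<-1\}$, $r=1$, any $T>1/n_1$, and the endpoints $(\pm2,0)$.

Then (a)–(d) hold and $S$ is compact. Every multiplier is a multiple of $n$, so $m(\lambda)\le n_1$. The lower bound $r/T$ can be made arbitrarily close to $n_1$.

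**Example 5.7.** Reflexivity cannot be omitted from (iii), even if $P$ has interior points. Let $X=Y=\mathbb R\times\ell^1$ with the sum norm, $P=\{(a,v):a\ge\|v\|\}$ and $P_0=(1,0)+P$. Set
$$f(a,v)=\big(-a^2-\tfrac12\|v\|,\ v\big),\qquad\varphi(a,v)=a+\|v\| .$$
Since $\varphi(f(a,v))=-a^2+\frac12\|v\|$, assumptions (a)–(d) hold with $F=\{\varphi\le0\}$, $A=\{\varphi<-\frac12\}$, $T=1$, $r=\frac12$ and the endpoints $(\pm1,0)$.

Up to a positive factor, a nonzero $\lambda\in P^*$ has the form $(1,b)$ with $\|b\|_\infty\le1$. Let $u_j$ be plus or minus the $j$-th basis vector of $\ell^1$, with $\langle b,u_j\rangle\le0$. Interpolate linearly to get unit vectors $u_n$ for real $n\ge1$. A partition of unity gives a continuous function $n=n(v,t)\ge1$, defined for $t>0$, with $\sum_{j>n-1}|v_j|<t/4$.

The deformation $H((a,v),t)=(a,v+tu_{n(v,t)})$, extended by the identity at $t=0$, increases $\|v\|$ by at least $t/2$ and does not increase $\langle b,v\rangle$. Hence $|d(\lambda\circ f)|\ge m(\lambda)/4$ on all of $X$, for every $\lambda\in\Lambda$.

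## 6. Ljusternik-Schnirelman category

Let $E\subset X$. Call $g:X\to X$ *admissible* if it is homotopic to the identity through maps sending $E$ into $E$. As in [5], $\operatorname{cat}_{(X,E)}C$ is the least $n$ such that $C$ is covered by open sets $U_0,\dots,U_n$, where some admissible map sends $U_0$ into $E$ and $U_1,\dots,U_n$ are contractible in $X$. It is $+\infty$ if there is no such $n$. We allow arbitrary subsets $C$ and write $\operatorname{cat}_X=\operatorname{cat}_{(X,\emptyset)}$. The preimage of such a cover under an admissible map is a cover of the same kind.

Category estimates for ordered decompositions are known for flows (see [14]). Here the order comes from the target space.

**Definition 6.1.** Fix $\delta\ge0$. For $y,y'\in Y$, write $y\succ y'$ if $y-y'\in\theta\operatorname{cl}(D_\delta+P)$ for some $\theta>0$. The *height* $h(K)$ of a set $K\subset X$ is the supremum of the $n$ for which there are $\xi_1,\dots,\xi_n\in K$ with $f(\xi_1)\succ\dots\succ f(\xi_n)$. We put $h(\emptyset)=0$.

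For $\delta=0$ and $P_0=(1,\dots,1)+\mathbb R^n_+$, the relation $\succ$ is strict inequality in every coordinate.

**Theorem 6.2.** *Let $\delta\ge0$, $T>0$ and $r=\delta T$. Let $F^1\supset F^2\supset\cdots$ be closed invariant sets and $A^1\subset A^2\subset\cdots$ open invariant sets, with $F^1-TP_0\subset A^1$. Put $S^k=f^{-1}(F^k_r\setminus A^k)$, and let $K$ be the set of $\delta$-critical points in $\bigcap_kS^k$. Suppose that:*

(a) *every sequence with $\xi_k\in S^k$ and $|d^\delta f|(\xi_k)\to0$ has a cluster point;*

(b) *either $E$ is closed and disjoint from $S^1$, or $\delta=0$ and $E$ is the preimage of an invariant set.*

*Then, for all large $k$,*
$$\operatorname{cat}_{(X,E)}f^{-1}(F^k)\le\operatorname{cat}_{(X,E)}f^{-1}(A^k+rB)+h(K)\operatorname{cat}_XK .$$

**Proof.** We may assume that $h=h(K)$ and $\operatorname{cat}_XK$ are finite. Let $N_\rho$ be the open $\rho$-neighborhood of $K$, which is empty if $K$ is. By (a), $K$ is compact. Also by (a), for every $\rho>0$ there is $\sigma(\rho)>0$ such that $|d^\delta f|>\sigma(\rho)$ on $S^k\setminus N_\rho$ for all large $k$.

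Choose $\rho$ with $\operatorname{cat}_XN_{2\rho}=\operatorname{cat}_XK$, and put $\theta=\rho\,\sigma(\rho)$. There is $\rho'>0$ such that no points $w_0,\dots,w_h\in N_{\rho'}$ satisfy
$$w_{i-1}\succeq_{\theta_i}w_i,\qquad\theta\le\theta_i\le T\qquad(1\le i\le h).\tag{5}$$
Otherwise we could let $\rho'\to0$ and pass to the limit, along a subsequence, in $(f(w_{i-1})-f(w_i))/\theta_i\in D_\delta+P$. This would give a chain of $h+1$ points in $K$.

Fix a large $k$ and omit it from the notation. Apply Theorem 3.2 to $S\setminus N_\rho$ with $\sigma(\rho)$, obtaining $(\eta,s)$, and to $S\setminus N_{\rho'}$ with $\sigma(\rho')$, obtaining $(\eta',s')$. Both deformations can be taken to preserve $E$: in the first case of (b) we choose $U=X\setminus E$, and in the second case this is automatic.

On $X\times[0,T]$, where the second coordinate records the remaining time, define
$$\Phi(x,t)=\big(\eta(x,\min\{t,\theta\}),\ t-s(x,\min\{t,\theta\})\big),\qquad\Phi'(x,t)=\big(\eta'(x,t),\ t-s'(x,t)\big).$$
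For $0\le i\le h$, put
$$(g_i(x),t_i(x))=(\Phi'\circ\Phi)^i\big(\Phi'(x,T)\big).$$
Shrinking the time arguments to zero, one step at a time, shows that each $g_i$ is admissible. We claim that
$$f^{-1}(F)\subset g_h^{-1}\big(f^{-1}(A+rB)\big)\cup\bigcup_{0\le i<h}g_i^{-1}(N_{2\rho}).$$
Pulling back covers then gives the assertion.

Suppose that $x\in f^{-1}(F)$ is not in the right hand side. By Lemma 3.3, $t_h(x)>0$, and every intermediate point supplied by Theorem 3.2(iii) along the orbit of $x$ lies in $S$. In particular, none of the $h+1$ applications of $\Phi'$ uses all the remaining time. They therefore provide intermediate points $w_0,\dots,w_h\in N_{\rho'}$.

Now consider the application of $\Phi$ at $(g_i(x),t_i(x))$, where $i<h$. If it used less time than $\min\{t_i(x),\theta\}$, it would provide a point of $N_\rho$ within distance $\theta/\sigma(\rho)=\rho$ of $g_i(x)$. This is impossible, as $g_i(x)\notin N_{2\rho}$. Since the remaining time stays positive, this step uses exactly the time $\theta$. Hence $w_0,\dots,w_h$ satisfy (5), a contradiction. □

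Constant sequences $F^k$, $A^k$ are allowed. If $\delta>0$, every point of $K$ has a multiplier in $\Lambda_\delta$.

**Corollary 6.3.** *Let $X$ be compact and nonempty, let $0\le\delta<\operatorname{dist}(0,P_0+P)$, and let $K$ be the set of $\delta$-critical points. Then $\operatorname{cat}_XX\le h(K)\operatorname{cat}_XK$.*

**Proof.** By (1), there is $\mu\in\Lambda$ with $m(\mu)>\delta$. Put
$$F=\{\mu\le\max\mu\circ f\},\qquad A=\{\mu<\min\mu\circ f-\delta T\}.$$
For large $T$ we have $F-TP_0\subset A$, while $f^{-1}(A+\delta TB)=\emptyset$. Apply Theorem 6.2 with $E=\emptyset$. □

For instance, let $X$ be a compact manifold and $f:X\to\mathbb R^n$ continuous, with the standard $P$ and $P_0$. If the critical set has a neighborhood contractible in $X$, there are $\operatorname{cat}_XX$ critical points whose values decrease strictly in all coordinates at once.

We finish with the setting of [5, Section 5]. Let $\delta=0$, and let $E$ be the preimage of an invariant set. For $\alpha$ in an open interval $I$, let $(A_\alpha)$ and $(C_\alpha)$ be increasing families of invariant sets, open and closed respectively. We assume $A_\alpha\subset C_\alpha$, an inclusion also used in the proof of [5, Theorem 5.6]. Put
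$$\alpha_j=\inf\{\alpha\in I:\operatorname{cat}_{(X,E)}f^{-1}(C_\alpha)\ge j\}.$$
Let $K_\alpha$ be the set of critical points whose values lie in $C_{\alpha+\varepsilon}\setminus A_{\alpha-\varepsilon}$ for all small $\varepsilon>0$. Condition $(PS)_\alpha$ requires a cluster point for every sequence whose slope tends to zero and whose values lie eventually in each of these sets.

**Corollary 6.4.** *Let $\alpha=\alpha_j=\alpha_{j+n-1}\in I$, with $j,n\ge1$. Assume $(PS)_\alpha$, and assume that $C_{\alpha+\varepsilon}-TP_0\subset A_{\alpha-\varepsilon}$ for some $T,\varepsilon>0$. Then*
$$h(K_\alpha)\operatorname{cat}_XK_\alpha\ge n .$$

**Proof.** Apply Theorem 6.2 with $F^k=C_{\alpha+\varepsilon/k}$ and $A^k=A_{\alpha-\varepsilon/k}$. The relative category of $f^{-1}(F^k)$ is at least $j+n-1$, and that of $f^{-1}(A^k)$ is at most $j-1$. □

**Remark 6.5.** In [5, Theorem 5.6], the following condition $(*)$ is assumed at every level $\alpha$: one has $C_\alpha\subset A_\beta$ for $\beta>\alpha$, and for *every* $\theta>0$ there is $\varepsilon>0$ with $C_{\alpha+\varepsilon}-\theta P_0\subset A_{\alpha-\varepsilon}$. This forces $h(K_\alpha)\le1$. Indeed, if $y\succ y'$ in $f(K_\alpha)$, then for some $\varepsilon>0$
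$$y'\in\operatorname{cl}A_{\alpha-\varepsilon}\subset C_{\alpha-\varepsilon}\subset A_{\alpha-\varepsilon/2},$$
which is impossible. Thus Corollary 6.4 contains that theorem. The factor $h$ cannot be dropped from Theorem 6.2: for the height function on a circle, $\operatorname{cat}_XX=h(K)=2$ and $\operatorname{cat}_XK=1$.
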